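\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prp}{Proposition}
\newtheorem{corollary}{Corollary}
\def\Ce{\mathbb{C}}
\def\Fe{\mathbb{F}}
\def\Ac{\mathcal{A}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Nc{\mathcal{N}}
\def\Sc{\mathcal{S}}
\def\Uc{\mathcal{U}}
\def\Wc{\mathcal{W}}
\def\Xc{\mathcal{X}}
\def\Yc{\mathcal{Y}}
\def\jj{\mathrm{j}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sampling Shuffled Sparse Signals at Rates Subpolynomial in the Number of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many sources are recorded together, the samples taken at one instant may arrive without their channel labels. For $M$ channels that each carry $K$ low-pass filtered spikes, existing sampling theorems require a number of samples per channel that grows at least linearly in $M$. We show that this cost comes from synchronizing the sampling clock with the period of the signal. For all but finitely many sampling periods, $\exp(O(\sqrt{\log K\log M}))$ uniform samples determine every such signal, where $M\ge K\ge2$. This rate is optimal up to the constant in the exponent: for the ideal low-pass kernel, no sampling period does better. If the sampling times are also jittered, by an arbitrarily small amount, then $O(K\log M)$ samples suffice, which is the best order for any choice of times. The jittered result holds for every algebraic signal model. Both guarantees are Lipschitz stable, do not depend on the bandwidth, and place no separation or genericity condition on the spikes. For uniform samples and fixed $K$, we also reduce noiseless reconstruction to polynomially many single-channel problems.
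\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} calcium imaging of moving animals and in the tracking of several targets, a sensor may report the right values at each instant without revealing which source produced which value. Koka, Tsakiris, Muma and B\'ejar Haro \cite{koka1} turned this into a sampling problem. Each of $M$ channels is a filtered stream of $K$ Diracs with period one. It is sampled at the times $n/N$, and the $M$ values at each time are permuted arbitrarily. Under nondegeneracy conditions, they proved that $N\ge MK_\Sigma$ samples per channel give uniqueness, where $K_\Sigma\le MK$ is the total number of spike locations. Their later work \cite{koka2} gives conditions under which $N\ge2MK$ is enough, and raises the question of further savings when $M$ is large.

With labels, about $2K$ samples per channel suffice \cite{vetterli}. The basic question is therefore how many samples the loss of the labels really costs. We answer it in the worst case, where one set of sampling times has to work for all signals. The answer depends on the clock, as Table~\ref{tab} shows.

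\begin{table}[h]
\caption{Samples per channel needed to determine all signals (ideal low-pass kernel, $M\ge K\ge2$)}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Sampling times & Least $N$ & Result\\
\midrule
synchronous, $n/N$ & more than $M$ & Proposition~\ref{prp:sync}\\
uniform, $nT$, best $T$ & $\exp\Theta(\sqrt{\ln K\ln M})$ & Theorems~\ref{thm:uniform}, \ref{thm:lower}\\
jittered, or best possible & $\Theta(K\ln M)$ & Theorem~\ref{thm:jitter}, Corollary~\ref{cor:jitter}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Main Contributions}
(i) We prove that an arbitrarily small change of the sampling period makes the number of uniform samples subpolynomial in $M$. For the ideal kernel, every irrational algebraic period works, so the scheme is explicit. (ii) We construct ambiguous signals for every sampling period. For fixed $K$, the least number $N_{\mathrm u}$ of uniform samples thus satisfies
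\begin{equation*}
e^{(1-o(1))\sqrt{\ln K\ln M}}\le N_{\mathrm u}\le e^{(2+o(1))\sqrt{\ln 4K\,\ln M}}.
\end{equation*}
(iii) We prove that almost every choice of $N>320K\ln 2M$ sampling times works, as a case of a theorem for arbitrary algebraic models. (iv) We show that recovery is Lipschitz stable in both settings, and give a noiseless decoder for uniform samples whose cost is polynomial in $M$ for fixed $K$.

\paragraph*{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:stable} reduces stability to the absence of a finite algebraic configuration. Section~\ref{sec:uniform} treats uniform sampling and Section~\ref{sec:jitter} treats jittered sampling. The decoder is given in Section~\ref{sec:decoder}, and Section~\ref{sec:conclusion} states what remains open.

\paragraph*{Notation}
We write $\jj$ for the imaginary unit and $x_+=\max\{x,0\}$. A polynomial $X(z)$ is identified with its vector $X$ of coefficients. An \emph{ultrametric} is a symmetric function $d\ge0$ with $d(i,i)=0$ and $d(i,i'')\le\max\{d(i,i'),d(i',i'')\}$; it may vanish on distinct points. The symbol $|\cdot|_*$ denotes a real-valued non-archimedean absolute value, which is \emph{trivial} on a subfield if it equals one on its nonzero elements. We use the standard fact that such an absolute value extends to every extension field \cite{engler}.

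\section{Related Work}
\label{sec:related}

\paragraph*{Unlabeled Sensing and Unordered Projections}
The cross-channel problem of \cite{koka1,koka2} is a structured form of unlabeled sensing \cite{unni}. When the channels lie in a known $K$-dimensional subspace, it amounts to recovering $M$ points from $N$ unordered projections, a question that goes back to R\'enyi \cite{renyi}. Any $(K-1)M+1$ projections in general position suffice, and more than $(K-1)\log_2M$ are needed \cite{bianchi,dym}. In the real linear setting, uniqueness implies Lipschitz stability \cite{balan}.

Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} showed that $O(\log M\log\log M)$ generic projections suffice in the plane. Lester and S{\o}rensen \cite{lester}, building on lemmas of Hair and Sahai, obtained $O(K\log M\log\log M)$ in dimension $K$. We take from these papers the description of an ambiguity by one perfect matching per measurement. Their bounds need a known subspace and a generic sensing matrix. In our problem the subspace depends on unknown spike locations, and a uniform clock offers one free parameter in total. Theorem~\ref{thm:lower} shows that polylogarithmic bounds are false for such a clock.

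\paragraph*{Sparse Signals and Mixed Data}
We use the annihilating filter of finite rate of innovation sampling \cite{vetterli}. For labeled data, $2d+1$ random samples identify an analytic model of dimension $d$; see \cite{alberti}. The recovery of algebraic functions from mixed values was studied in \cite{ar}, and is related to list recovery of codes, where entropy inequalities are used in \cite{bcdz}.

\paragraph*{Origins of the Tools}
The nested limits of Section~\ref{sec:stable} follow the idea of the Fulton--MacPherson compactification \cite{fm}. Alpers and Larman \cite{alpers} used counting to find point sets with equal projections. We apply counting to sets built from powers of one number, which also underlie the Konyagin--{\L}aba example for sums of transcendental dilates. A rate $\exp\Theta(\sqrt{\log n})$ occurs in that different problem too \cite{conlon}. One potential in Section~\ref{sec:jitter} is a Bethe entropy \cite{vontobel}, which we analyze by random sampling in the spirit of \cite{cs}.

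\section{Stable Cross-Channel Unlabeled Sensing}
\label{sec:stable}
In this section, a signal is a polynomial $X(z)$ in $z\in\Ce^p$ supported on a fixed set of $P$ monomials. A \emph{model} is any set $\Xc\subset\Ce^P$ of signals. Periodic bandlimited signals correspond to $p=1$ and $z=e^{\jj2\pi t}$.

\begin{definition}[\textbf{Unique and Stable Recovery}]
The shuffled samples of $\bm X=(X_1,\dots,X_M)\in\Xc^M$ at $N$ points $z_n$ are the multisets $\Yc_n=\{X_1(z_n),\dots,X_M(z_n)\}$. With $\pi$ ranging over permutations, put
\begin{align*}
\dist(\bm X,\bm X')&=\min_\pi\max_m\|X_m-X'_{\pi(m)}\|_2,\\
\Delta(\bm X,\bm X')&=\max_n\min_\pi\max_m|X_m(z_n)-X'_{\pi(m)}(z_n)|.
\end{align*}
Recovery is \emph{unique} if $\Delta=0$ implies $\dist=0$. It is \emph{stable} if there is a constant $C$ with $\dist\le C\Delta$ on all of $\Xc^M\times\Xc^M$.
\end{definition}

Stability implies uniqueness and gives a guarantee under noise. Suppose that every sample is perturbed by at most $\eta$. Then any estimate in $\Xc^M$ that fits the data to within $\eta$, under some assignment, has error at most $2C\eta$.

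The \emph{secant cone} $\Wc$ of $\Xc$ is the Zariski closure of
\[
\{\lambda(X-X'):\lambda\in\Ce,\ X,X'\in\Xc\}.
\]
It is defined by homogeneous equations.

A \emph{hierarchy} on a finite set $\Ac$ is a rooted tree of nonempty subsets with root $\Ac$, in which each set that is not a leaf is partitioned into at least two children. The sets that are not leaves are called \emph{nodes}. Two elements are \emph{separated at} a node if they lie in different children of it.

\begin{definition}[\textbf{Ambiguity}]
An ambiguity for the points $z_n$ consists of a hierarchy on a set $\Ac$ with $2\le|\Ac|\le2M$, a map $g^\nu:\nu\to\Ce^P$ for each node $\nu$, and a perfect matching $\Ec_n$ of $\Ac$ for each $n$, such that:
\begin{enumerate}
\item the fibers of $g^\nu$ are the children of $\nu$, and $g^\nu_i-g^\nu_{i'}\in\Wc$ for all $i,i'\in\nu$;
\item each pair $\{i,i'\}\in\Ec_n$ is separated at some node $\nu$, and $g^\nu_i(z_n)=g^\nu_{i'}(z_n)$ at that node.
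\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:amb}
If recovery is not stable, then there is an ambiguity. Moreover, the tuples $(z_n)$ that admit an ambiguity form a constructible subset of $\Ce^{pN}$.
\end{lemma}
\begin{proof}
Take a sequence of pairs $\bm X,\bm X'$ with $\dist>0$ and $\Delta/\dist\to0$. Rescale each pair so that $\dist=1$; differences of signals remain in $\Wc$. We pass to subsequences freely. Thus we may assume that the permutations attaining the minima in $\Delta$ are constant, and that all distances among the $2M$ signals converge in $[0,\infty]$.

Call two of the $2M$ indices equivalent if their distance tends to zero. In each class, delete pairs made of a primed and an unprimed index for as long as possible. Let $\Ac$ be the set that remains. It is nonempty, since otherwise $\dist\to0$. The distances between its primed and unprimed members are bounded away from zero.

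Fix $n$ and start at an unprimed index of $\Ac$. Follow alternately the optimal permutation at $z_n$ and the deleted pairs. The path ends at a primed index of $\Ac$, and the endpoints of these disjoint paths form a perfect matching $\Ec_n$. Along each step the value at $z_n$ changes by $o(1)$. Hence the values of matched signals differ by $o(1)$.

Now build the hierarchy from the root down, writing $X_i$ for the signal with index $i\in\Ac$. For a set $\nu$, we may assume that the diameter $\rho$ of its signals is always zero or always positive. In the first case $\nu$ is a leaf. In the second, fix $i_0\in\nu$ and put $g^\nu_i=\lim (X_i-X_{i_0})/\rho$. This map has an image of diameter one, and we take its fibers as the children of $\nu$. Property 1 holds because $\Wc$ is a closed cone. A matched pair cannot lie in a leaf, and $\rho$ is bounded away from zero at the node that separates it. This gives property 2.

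Finally, there are finitely many choices of the hierarchy and the matchings. For each choice, properties 1 and 2 are Boolean combinations of polynomial equations in the $z_n$ and $g^\nu_i$. The last claim follows from Chevalley's theorem that projections of constructible sets are constructible.
\end{proof}

\section{Uniform Sampling of Shuffled Sparse Signals}
\label{sec:uniform}

\subsection{Sparse Signal Model}
Fix a kernel $\varphi(t)=\sum_{\ell=0}^{P-1}\Phi_\ell e^{\jj2\pi\ell t}$ with all $\Phi_\ell\ne0$. A filtered stream of $K$ Diracs is $\sum_{k=1}^Ka_k\varphi(t-\tau_k)$, with $a_k\in\Ce$ and $\tau_k\in\mathbb R/\mathbb Z$. It equals $X(e^{\jj2\pi t})$, where
\begin{equation}
\label{eq:model}
X_\ell=\Phi_\ell\sum_{k=1}^Ka_kv_k^\ell,\qquad v_k=e^{-\jj2\pi\tau_k}.
\end{equation}
Let $\Xc_K$ be the set of these signals. Weights may vanish and locations may coincide. If $P\ge2K$, then $X$ determines the stream of Diracs \cite{vetterli}.

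Moving the band to any other $P$ consecutive frequencies changes the phases of the $a_k$ and multiplies all channels by one unimodular factor, so it does not affect recovery. The \emph{ideal kernel} has $\Phi_\ell=1$, and \cite{koka1} uses it with $P=N$. The decaying exponentials used there for calcium traces are also covered.

The secant cone $\Wc$ of $\Xc_K$ lies in the closure of the image of a polynomial map in $4K$ variables, so $\dim\Wc\le4K$. Each $w\in\Wc$ has an annihilating filter $(c_0,\dots,c_{2K})\neq0$:
\begin{equation}
\label{eq:filter}
\sum_{h=0}^{2K}c_h\,\frac{w_{\ell+h}}{\Phi_{\ell+h}}=0,\qquad 0\le\ell\le P-1-2K.
\end{equation}
For a difference of two signals, take the coefficients of the polynomial whose roots are their $2K$ numbers $v_k$. The existence of a filter says that a Hankel matrix has rank at most $2K$, so it passes to the closure.

\subsection{Recovery with a Detuned Clock}
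Sampling at the times $nT$ means evaluating at $z_n=q^n$, where $q=e^{\jj2\pi T}$. Although $|q|=1$, a transcendental $q$ is small for a suitable non-archimedean absolute value. Two signals can then agree at $q^n$ only if two frequencies tie for the largest term of their difference. We first show that sparsity confines such ties to the edges of the band,
\[
\Lambda=\{0\le\ell<P:\ \ell<2K\text{ or }\ell>P-1-2K\}.
\]
Note that $|\Lambda|\le4K$.

\begin{lemma}
\label{lem:edge}
Let $|\cdot|_*$ be a non-archimedean absolute value on $\Ce$ with $|\Phi_\ell|_*=1$ for all $\ell$. If $0\ne w\in\Wc$, $z\ne0$ and $w(z)=0$, then $\max_{0\le\ell<P}|w_\ell z^\ell|_*$ is attained at two different elements of $\Lambda$.
\end{lemma}
\begin{proof}
A vanishing sum cannot have a unique largest term. Hence the first maximizer $a$ and the last maximizer $b$ are different. Put $u_\ell=w_\ell z^\ell/\Phi_\ell$ and $c'_h=c_hz^{-h}$. Then $|u_\ell|_*=|w_\ell z^\ell|_*$, and \eqref{eq:filter} becomes $\sum_hc'_hu_{\ell+h}=0$.

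Let $h_0$ be the last maximizer of $|c'_h|_*$. If $a\notin\Lambda$, the equation with $\ell=a-h_0$ is available. In it, the terms with $h<h_0$ have a smaller factor $u$ than the term $h_0$, and those with $h>h_0$ have a smaller factor $c'$. The term $h_0$ is then the unique largest one, a contradiction. So $a\in\Lambda$. The same argument with the first maximizer of $|c'_h|_*$ gives $b\in\Lambda$.
\end{proof}

Let $d_\ell$, $\ell\in\Lambda$, be ultrametrics on a finite set $\Ac$. We say that $i,i'\in\Ac$ are \emph{tied at $n$} if
\begin{equation}
\label{eq:tie}
\max_{\ell\in\Lambda}\,2^{-n\ell}d_\ell(i,i')
\end{equation}
is positive and is attained at least twice. The next lemma is the core of the upper bound. Its proof gives up a factor $|\Lambda|$ in the number of times in order to shrink $\Ac$ by a much larger factor.

\begin{lemma}
\label{lem:ties}
Let $R\ge\max\{2,|\Lambda|\}$, let $r\ge0$ be an integer, and let $1\le|\Ac|\le R^{r(r+1)/4}$. Let $\Nc$ be a set of integers such that, for each $n\in\Nc$, every element of $\Ac$ is tied at $n$ with another element. Then $|\Nc|\le\frac12rR^{r+2}$.
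\end{lemma}
\begin{proof}
We use induction on $r$. If $r=0$, then $|\Ac|=1$ and $\Nc$ is empty.

Let $r\ge1$ and $b=\lfloor R^{r/2}\rfloor$. Let $\Dc_\ell$ consist of the $b$ largest distinct positive values of $d_\ell$, or of all its positive values if there are fewer than $b$. Put $\alpha_\ell=\min\Dc_\ell$ if $|\Dc_\ell|=b$, and $\alpha_\ell=0$ otherwise. Two facts follow.
\begin{enumerate}
\item[(a)] Every positive value of $d_\ell$ that is at least $\alpha_\ell$ lies in $\Dc_\ell$.
\item[(b)] If $\alpha_\ell>0$, the equivalence relation $d_\ell<\alpha_\ell$ has at least $b+1$ classes. Indeed, for each $\rho\in\Dc_\ell$, the relation $d_\ell<\rho$ strictly refines the relation $d_\ell\le\rho$.
\end{enumerate}
Call $n$ exceptional if $2^{-n\ell}\rho=2^{-n\ell'}\rho'$ for some $\ell\ne\ell'$, $\rho\in\Dc_\ell$ and $\rho'\in\Dc_{\ell'}$. Each such equation has at most one solution. So there are at most $\frac12R^2b^2\le\frac12R^{r+2}$ exceptional $n$.

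Assign every other $n\in\Nc$ to an index $k\in\Lambda$ that maximizes $2^{-nk}\alpha_k$, and let $\Nc_k$ be the set assigned to $k$. Suppose that $i,i'$ are tied at $n\in\Nc_k$, and let $\mu$ be the maximum in \eqref{eq:tie}. If $\mu\ge2^{-nk}\alpha_k$, then each $\ell$ attaining $\mu$ has $d_\ell(i,i')\ge\alpha_\ell$ and $d_\ell(i,i')>0$. By (a), $n$ would be exceptional. Hence $\mu<2^{-nk}\alpha_k$, and therefore
\begin{equation}
\label{eq:closed}
d_k(i,i')<\alpha_k.
\end{equation}

If $\Nc_k$ is nonempty, \eqref{eq:closed} shows that $\alpha_k>0$. By (b), the relation $d_k<\alpha_k$ has a class $\Ac_k$ with
\[
1\le|\Ac_k|\le|\Ac|/(b+1)\le R^{(r-1)r/4}.
\]
By \eqref{eq:closed}, at each $n\in\Nc_k$ every element of $\Ac_k$ is tied with another element of $\Ac_k$. Induction gives $|\Nc_k|\le\frac12(r-1)R^{r+1}$. Summing over $k$ and adding the exceptional $n$ proves the lemma.
\end{proof}

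We can now prove the main result. Let $\Fe=\mathbb Q(\Phi_0,\dots,\Phi_{P-1})$.

\begin{theorem}[\textbf{Uniform Sampling}]
\label{thm:uniform}
Let $K,M\ge1$ and
\begin{equation}
\label{eq:N}
r=\left\lceil2\sqrt{\frac{\ln2M}{\ln4K}}\,\right\rceil,\qquad N>\frac r2\,(4K)^{r+2}.
\end{equation}
For all but finitely many $T\in\mathbb R/\mathbb Z$, recovery of $M$ channels in $\Xc_K$ from their shuffled samples at $0,T,\dots,(N-1)T$ is stable. This holds whenever $e^{\jj2\pi T}$ is transcendental over $\Fe$. In particular, for the ideal kernel it holds for every irrational algebraic $T$.
\end{theorem}
\begin{proof}
Let $q\in\Ce$ be transcendental over $\Fe$. The order of vanishing at $q=0$ defines an absolute value on $\Fe(q)$ that is trivial on $\Fe$ and has $|q|_*=\frac12$. Extend it to $\Ce$.

Suppose that the points $z_n=q^n$ admit an ambiguity. Let $h(\nu)$ be the depth of a node $\nu$. For a positive integer $s$, put
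\[
f_i=\sum_{\text{nodes }\nu\ni i}q^{s\,h(\nu)}g^\nu_i,\qquad d_\ell(i,i')=|(f_i-f_{i'})_\ell|_*.
\]
The $d_\ell$ are ultrametrics on $\Ac$. Let $\{i,i'\}\in\Ec_n$ be separated at $\nu$, and put $w=g_i^\nu-g^\nu_{i'}$. Then $0\ne w\in\Wc$ and $w(q^n)=0$. The nodes above $\nu$ contribute equally to $f_i$ and $f_{i'}$, so
\[
f_i-f_{i'}=q^{s\,h(\nu)}(w+w'),
\]
where $\max_\ell|w'_\ell|_*\to0$ as $s\to\infty$.

There are finitely many matched pairs. We can thus fix $s$ so large that, for each of them, all numbers $2^{-n\ell}|w'_\ell|_*$ are below $\max_\ell2^{-n\ell}|w_\ell|_*$. Adding $w'$ to $w$ then changes neither this maximum nor its maximizers. By Lemma~\ref{lem:edge}, $i$ and $i'$ are tied at $n$.

Each $\Ec_n$ is a perfect matching, and $|\Ac|\le2M\le(4K)^{r^2/4}$. Lemma~\ref{lem:ties} with $R=4K$ now contradicts \eqref{eq:N}. So there is no ambiguity, and Lemma~\ref{lem:amb} gives stability.

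By Lemma~\ref{lem:amb}, the $q\in\Ce$ that admit an ambiguity form a constructible set, which is finite or has finite complement. It omits the infinitely many numbers transcendental over the countable field $\Fe$, so it is finite. Finally, if $T$ is algebraic and irrational, then $e^{\jj2\pi T}=(-1)^{2T}$ is transcendental by the Gelfond--Schneider theorem \cite{baker}.
\end{proof}

\begin{remark}
The proof uses only that the integers $n$ are distinct. For transcendental $q$, any $N$ ticks of the clock therefore suffice, so frames may be lost in an arbitrary pattern. The model enters only through \eqref{eq:filter}, so streams of differentiated Diracs of total multiplicity $K$ are covered as well.
\end{remark}

\subsection{Limits of Uniform Sampling}
In this subsection the kernel is ideal and $P\ge K\ge2$. Fix any $\tau_0$ and put $\tau_k=\tau_0+k/P$. The numbers $v_k$ in \eqref{eq:model} are distinct and have a common $P$th power $c$. The $k$th spike gives the signal $(1-cz^P)/(1-v_kz)$. By partial fractions, $\Xc_K$ therefore contains
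\begin{equation}
\label{eq:subspace}
G(z)\,Q(z),\qquad G(z)=\frac{1-cz^P}{\prod_{k=1}^K(1-v_kz)},
\end{equation}
for every polynomial $Q$ of degree less than $K$. To refute uniqueness, it is enough to find two different multisets of at most $M$ such polynomials $Q$ with the same shuffled samples. Any remaining channels are set to zero on both sides.

We first show that exceptional periods exist, and that the clock of \cite{koka1} is one of them. The example is a version of the classical regular polygon \cite{renyi,bianchi}.

\begin{prp}
\label{prp:sync}
For $T=1/N$, recovery is not unique if $N\le M$, or if $N=M(K-1)$.
\end{prp}
\begin{proof}
In both cases $N=bM'$ with $1\le b\le K-1$ and $M'\le M$. Let $\zeta=e^{\jj2\pi/M'}$. At $z=e^{\jj2\pi n/N}$ we have $z^b=\zeta^n$. Hence the sets $\{\zeta^m\}_{m=1}^{M'}$ and $\{\zeta^mz^b\}_{m=1}^{M'}$ have the same shuffled samples.
\end{proof}

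For other periods there may be no finite set of amplitudes that is invariant under multiplication by $q$. A long geometric progression is nearly invariant, however, and this is enough.

\begin{theorem}[\textbf{Lower Bound for Every Period}]
\label{thm:lower}
Let $r\ge1$ be an integer, and suppose that
\[
M\ge K^{r(r+2)},\qquad 1\le N\le\frac{K^r}{3r\log_2K}.
\]
Then, for every $T$, recovery from the shuffled samples at $0,T,\dots,(N-1)T$ is not unique.
\end{theorem}
\begin{proof}
Let $q=e^{\jj2\pi T}$ and $\Gamma=\{q^a:0\le a<rKN\}$. Choose $\lambda_1,\dots,\lambda_r\in\Ce$ linearly independent over $\mathbb Q(q)$. The set of polynomials
\[
\Sc=\Big\{\sum_{h=1}^r\lambda_h\gamma_hz^{k_h}:\ \gamma_h\in\Gamma,\ 0\le k_h<K\Big\}
\]
has exactly $(K|\Gamma|)^r$ elements. Since $rN\le K^r$, we have $|\Sc|\le K^{r(r+2)}\le M$.

At $z=q^n$ with $0\le n<N$, each $\gamma_hz^{k_h}$ lies in the set $\{q^a:0\le a<(r+1)KN\}$. This set has at most $(1+1/r)|\Gamma|$ elements. That is clear if $|\Gamma|=rKN$; otherwise $q$ is a root of unity and the set equals $\Gamma$. Hence the members of $\Sc$ take at most $I=e|\Gamma|^r$ values at $q^n$.

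Let the fibers of this evaluation have sizes $s_1,\dots,s_{I'}$, where $I'\le I$. The multiset of values of a subset of $\Sc$ records only how many of its members lie in each fiber. By the inequality of arithmetic and geometric means, and because $(1+|\Sc|/x)^x$ increases in $x$, the number of possible multisets is
\[
\prod_{b=1}^{I'}(1+s_b)\le\Big(1+\frac{|\Sc|}{I}\Big)^{I}=\Big(1+\frac{K^r}{e}\Big)^I\le K^{rI}.
\]
Thus the subsets of $\Sc$ produce at most $K^{rIN}$ different collections of shuffled samples. Since
\[
rIN\log_2K\le\tfrac e3K^r|\Gamma|^r<|\Sc|,
\]
two of the $2^{|\Sc|}$ subsets have the same shuffled samples. They have equal size, and that size is at most $M$.
\end{proof}

\begin{remark}
In both constructions the locations are known and the offset $\tau_0$ is arbitrary. For the real ideal kernel, whose band is symmetric, the weights can also be made positive. First replace each weight $a$ by $\mathrm{Re}(\lambda a)$ for one generic $\lambda\in\Ce$. This acts in the same way on the samples and keeps distinct signals distinct. Then add a common signal with large positive weights to all channels.
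\end{remark}

\begin{corollary}
\label{cor:rate}
For the ideal kernel and $P,M\ge K\ge2$, let $N_{\mathrm u}$ be the least $N$ for which some period gives unique recovery. Then
\begin{align*}
\ln N_{\mathrm u}&\ge\sqrt{\ln K\ln M}-2\ln K-\ln(3\log_2M),\\
\ln N_{\mathrm u}&\le2\sqrt{\ln4K\ln2M}+3\ln4K+\ln r,
\end{align*}
with $r$ as in \eqref{eq:N}. In particular, $\ln N_{\mathrm u}=\Theta(\sqrt{\ln K\ln M})$ with absolute constants. The same holds for stable recovery.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:uniform}. For the lower bound, take the largest integer $r'\ge0$ with $K^{r'(r'+2)}\le M$, so that $r'>\sqrt{\log_KM}-2$. If $r'=0$, the stated bound is negative. Otherwise apply Theorem~\ref{thm:lower} and use $r'\log_2K\le\log_2M$. For the order of growth, Theorem~\ref{thm:lower} gives $N_{\mathrm u}\ge K^{r'/2}$ when $r'\ge20$. When $r'<20$, use $N_{\mathrm u}\ge K$, which holds because \eqref{eq:subspace} is a $K$-dimensional subspace.
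\end{proof}

\section{Jittered Sampling}
\label{sec:jitter}
We now let every sampling point vary independently. We return to the setting of Section~\ref{sec:stable}, with an arbitrary model whose secant cone has dimension at most $D\ge1$. The plan is to move the sampling points, one at a time, onto a fixed set of anchors. Each move uses up a definite amount of an entropy that is initially $O(D\log M)$ per channel.

\subsection{Anchors and Potentials}
\begin{lemma}
\label{lem:anchors}
There is a set $\Sc\subset\Ce^p$ of $2D-1$ points, called anchors, such that every nonzero $w\in\Wc$ vanishes at no more than $D-1$ of them.
\end{lemma}
\begin{proof}
Choose the points one at a time. For each subset of the points chosen so far, consider the cone of all $w\in\Wc$ that vanish on it. Pick a nonzero polynomial from each positive-dimensional irreducible component of each such cone. Let the next point be a new point at which none of these finitely many polynomials vanishes. Each added point then lowers the dimension of every such cone of positive dimension. Any $D$ anchors thus leave only the cone $\{0\}$.
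\end{proof}

In this section, $\Fe\subset\Ce$ is a countable field over which $\Wc$ and the anchors are defined. For a field $\Omega\supset\Fe$, let $\Wc(\Omega)$ be the set of solutions in $\Omega^P$ of the equations of $\Wc$. By the Nullstellensatz, Lemma~\ref{lem:anchors} holds for $\Wc(\Omega)$ too.

Let $f$ be a map on a finite set $\Ac$, with fibers of sizes $n_1,n_2,\dots$. Define
\[
H(f)=\sum_bn_b\ln\frac{|\Ac|}{n_b}\le|\Ac|\ln|\Ac|.
\]
For $\theta>0$, form a random subset of $\Ac$ by keeping each element independently with probability $1-e^{-\theta}$. Let $\xi$ be the number of fibers that it meets, and define
\[
B(f)=\int_0^\infty\mathbb E\,(\xi-2)_+\,\frac{d\theta}{\theta^2}.
\]
We have $\mathbb E(\xi-1)_+=\sum_b(1-e^{-\theta n_b})-(1-e^{-\theta|\Ac|})$. By integration by parts and Frullani's formula, its integral against $d\theta/\theta^2$ is $H(f)$. Hence $0\le B(f)\le H(f)$.

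\begin{lemma}
\label{lem:bethe}
Take a hierarchy on $\Ac$ whose leaves are the fibers of $f$. For each node $\nu$, let $f^\nu$ be a map on $\nu$ whose fibers are its children, and let $\lambda_\nu$ be $|\nu|$ minus the size of a largest child. Then $H(f)=\sum_\nu H(f^\nu)$, and
\begin{equation}
\label{eq:bethe}
B(f)-\sum_\nu B(f^\nu)\ge\frac45\sum_\nu\min\Big\{\frac{\lambda_\nu}2,\,|\Ac\setminus\nu|\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is the chain rule for entropy. Let $\xi_\nu$ be the number of children of $\nu$ met by the random subset, and call $\nu$ branching if $\xi_\nu\ge2$. If $\xi\ge2$, then $\xi-1$ is the sum of $\xi_\nu-1$ over the branching nodes, and exactly one branching node contains the whole subset. If $\xi\le1$, no node is branching. In both cases,
\[
(\xi-2)_+-\sum_\nu(\xi_\nu-2)_+
\]
counts the branching nodes $\nu$ for which the subset meets $\Ac\setminus\nu$.

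Split the children of $\nu$ greedily into two groups whose total sizes differ by at most the size of a largest child. Each group has at least $\lambda_\nu/2$ elements. Let $y$ be the minimum in \eqref{eq:bethe}. The subset meets both groups and $\Ac\setminus\nu$ with probability at least $(1-e^{-\theta y})^3$. The integral of this function against $d\theta/\theta^2$ is $y\ln(64/27)\ge\frac45y$.
\end{proof}

\subsection{Recovery at Generic Times}
\begin{prp}
\label{prp:entropy}
Let $\Omega\supset\Fe$ be a field, and let $z_1,\dots,z_N\in\Omega^p$ have coordinates that are jointly algebraically independent over $\Fe$. Let $f:\Ac\to\Omega^P$ satisfy $f_i-f_{i'}\in\Wc(\Omega)$ for all $i,i'$. For each $n$, let $\Ec_n$ be a matching on $\Ac$, not necessarily perfect, whose pairs satisfy $f_i\ne f_{i'}$ and $f_i(z_n)=f_{i'}(z_n)$. Then
\[
\sum_{n=1}^N|\Ec_n|\le40D\,H(f).
\]
\end{prp}
\begin{proof}
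Write $f(s)$ for the map $i\mapsto f_i(s)$, and put
\[
\Psi(f)=B(f)+\sum_{s\in\Sc}H(f(s)).
\]
Then $0\le\Psi(f)\le2DH(f)$. We prove $\sum_n|\Ec_n|\le20\Psi(f)$ by induction on $N$, for all $\Omega$ and $\Ac$ at once. The case $N=0$ is clear.

\emph{Step 1: moving $z_N$ to an anchor.}
By Lemma~\ref{lem:anchors} and averaging, there are an anchor $s_0$ and a set $\Ec'\subset\Ec_N$ with $|\Ec'|\ge|\Ec_N|/2$ whose pairs satisfy $f_i(s_0)\ne f_{i'}(s_0)$. Let $\Fe'=\Fe(z_1,\dots,z_{N-1})$. The order of vanishing at $z_N=s_0$ gives an absolute value on $\Fe'(z_N)$, which we extend to $\Omega$. It is trivial on $\Fe'$ and satisfies $\|z_N-s_0\|_*<1$, where $\|\cdot\|_*$ is the maximum over coordinates. Its residue field $\bar\Omega$ contains $\Fe'$.

The closed balls of the ultrametric $d(i,i')=\|f_i-f_{i'}\|_*$ form a hierarchy whose leaves are the fibers of $f$. For a node $\nu$ of diameter $\rho$, choose $i_0\in\nu$ and $c\in\Omega$ with $|c|_*=\rho$. Let $f_i^\nu\in\bar\Omega^P$ be the residue of $(f_i-f_{i_0})/c$. The fibers of $f^\nu$ are the children of $\nu$, and its differences lie in $\Wc(\bar\Omega)$.

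For $n<N$, each pair of $\Ec_n$ is separated at one node $\nu$. There it satisfies $f^\nu_i\ne f^\nu_{i'}$ and $f^\nu_i(z_n)=f^\nu_{i'}(z_n)$. Induction gives $\sum_{n<N}|\Ec_n|\le20\sum_\nu\Psi(f^\nu)$. It remains to prove
\begin{equation}
\label{eq:drop}
\Psi(f)-\sum_\nu\Psi(f^\nu)\ge|\Ec'|/10.
\end{equation}

\emph{Step 2: the entropy at an anchor cannot increase.}
Fix an anchor $s$ and put $d'(i,i')=|f_i(s)-f_{i'}(s)|_*$, so that $d'\le d$. For $\rho>0$, consider a class $\Uc$ of the relation $d'\le\rho$. It is partitioned into \emph{rows}, the classes of $d'<\rho$. It is also partitioned into \emph{columns}, the classes of $d\le\rho$. Rows and columns are always understood together with their level $\rho$. Let $\mu_\Uc$ and $\mu_\nu$ be the distributions of the row of a uniformly random element of $\Uc$ and of a column $\nu$.

Write $h$ for Shannon entropy in nats. By the chain rule, $H(f(s))=\sum_{\rho,\Uc}|\Uc|h(\mu_\Uc)$, a sum with finitely many nonzero terms. A column that meets two rows has diameter exactly $\rho$, so it is a node. Conversely, a node $\nu$ is a column at the level of its diameter, and there the rows cut it into the fibers of $f^\nu(s)$. Hence $\sum_\nu H(f^\nu(s))$ is the sum of $|\nu|h(\mu_\nu)$ over all levels and columns. Subtracting gives
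\begin{equation}
\label{eq:kl}
H(f(s))-\sum_\nu H(f^\nu(s))=\sum_{\rho,\,\Uc}\ \sum_{\text{columns }\nu\subset\Uc}|\nu|\,\mathrm{KL}(\mu_\nu\|\mu_\Uc),
\end{equation}
where all terms on the right are nonnegative.

\emph{Step 3: paying for the pairs of $\Ec'$.}
Take $s=s_0$. For $\{i,i'\}\in\Ec'$ and $w=f_i-f_{i'}$, we have $w(z_N)=0$. Therefore
\[
0<d'(i,i')=|w(s_0)-w(z_N)|_*<\|w\|_*=d(i,i').
\]
At the level $\rho=d'(i,i')$, the two elements thus lie in one class $\Uc$, in different rows and in different columns. Fix a largest row in each $\Uc$. Mark one element of the pair that lies outside this row, and charge the pair to the column of the marked element.

Suppose that a column $\nu$ at level $\rho$ receives $y\ge1$ charges. Since $\Ec'$ is a matching, $y\le|\nu|$ and $y\le|\Ac\setminus\nu|$. Let $\kappa$ be a largest class of $d<\rho$ inside $\nu$. It lies in a single row. There are two cases.

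If $\kappa$ lies outside the fixed largest row and $|\kappa|\ge\frac34|\nu|$, then its row has mass at least $\frac34$ under $\mu_\nu$ and at most $\frac12$ under $\mu_\Uc$. By Pinsker's inequality, this column contributes at least $|\nu|/8\ge y/8$ to \eqref{eq:kl}.

Otherwise, either all $y$ marked elements lie outside $\kappa$, or $|\kappa|<\frac34|\nu|$. In both events $|\nu|-|\kappa|\ge y/4>0$. So $\nu$ is a node of diameter $\rho$ with $\lambda_\nu\ge y/4$, and it contributes at least $y/10$ to the right side of \eqref{eq:bethe}. A node is used in this way at only one level, namely its diameter.

Adding \eqref{eq:bethe} to the identities \eqref{eq:kl} for all anchors proves \eqref{eq:drop}.
\end{proof}

\begin{theorem}[\textbf{Generic Sampling of Any Model}]
\label{thm:jitter}
Let $\Xc\subset\Ce^P$ have a secant cone of dimension at most $D$, and let $N>80D\ln2M$. Then recovery of $M$ channels is stable for all $(z_1,\dots,z_N)$ outside a proper algebraic subset of $\Ce^{pN}$.
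\end{theorem}
\begin{proof}
Suppose that the coordinates of the $z_n$ are algebraically independent over $\Fe$ and that there is an ambiguity. Apply Proposition~\ref{prp:entropy} to each map $g^\nu$ and the pairs separated at $\nu$. Summing and using the chain rule gives
\[
N|\Ac|/2\le40D\sum_\nu H(g^\nu)\le40D|\Ac|\ln|\Ac|.
\]
This is impossible, since $|\Ac|\le2M$. Algebraically independent tuples are dense, so the constructible set of Lemma~\ref{lem:amb} contains no nonempty Zariski open set. It therefore lies in a proper algebraic subset, and outside that subset recovery is stable.
\end{proof}

A model with $d$ polynomial parameters has $D\le2d+1$, whatever its degree. The theorem thus also covers bandlimited images of point sources, and linear or quadratic measurements of sparse vectors and low-rank matrices. For a linear model it implies the bound of \cite{lester} without the factor $\log\log M$. For streams of Diracs it gives the last row of Table~\ref{tab}.

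\begin{corollary}
\label{cor:jitter}
If $N>320K\ln2M$, recovery of $M$ channels in $\Xc_K$ is stable for almost every choice of $N$ sampling times. In particular, it is almost surely stable for the times $n/N+\epsilon_n$, if the $\epsilon_n$ have a joint density. Conversely, if $P\ge K$ and $N\le(K-1)\lfloor\log_22M\rfloor$, no choice of times gives unique recovery.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:jitter} with $D=4K$. A nonzero polynomial vanishes only on a null set of the torus $|z_1|=\dots=|z_N|=1$.

The converse is the known hypercube construction \cite{bianchi,dym}. Fixing $K$ distinct locations gives a $K$-dimensional subspace of $\Xc_K$. Split the times into $b=\lfloor\log_22M\rfloor$ groups of size at most $K-1$. For each group, choose a nonzero signal of the subspace that vanishes on it, and scale these $b$ signals so that their subset sums are distinct. The sums over even subsets and those over odd subsets form two different sets of $2^{b-1}\le M$ signals with the same shuffled samples.
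\end{proof}

\section{A Two-Step Reconstruction Method}
\label{sec:decoder}
Lemma~\ref{lem:ties} also removes the need to search over the $(M!)^{N-1}$ assignments. We consider noiseless uniform samples and exact arithmetic. As a subroutine we use a single-channel solver, which finds a signal of $\Xc_K$ with $4K$ prescribed samples or reports that there is none. This task does not involve $M$.

\paragraph*{Step 1 - Listing}
For each way of choosing one value from each of $\Yc_0,\dots,\Yc_{4K-1}$, call the solver. Let $\mathcal L$ be the set of returned signals $X$ with $X(z_n)\in\Yc_n$ for all $n$.

\paragraph*{Step 2 - Peeling}
Find $X\in\mathcal L$ and $n$ such that no other member of $\mathcal L$ takes the value $X(z_n)$ at $z_n$. Let $m\ge0$ be the multiplicity of this value in $\Yc_n$. Output $m$ copies of $X$, delete their samples from the data, and remove $X$ from $\mathcal L$. Repeat until $\mathcal L$ is empty.

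\begin{prp}
Let $e^{\jj2\pi T}$ be transcendental over the field $\mathbb Q(\Phi_0,\dots,\Phi_{P-1})$. With $r$ as in \eqref{eq:N}, put $r'=r+6$ and $N=\frac12r'(4K)^{r'+2}+1$. Then the method recovers every $\bm X\in\Xc_K^M$ up to the order of its channels. It uses at most $M^{4K}$ calls to the solver and at most $MN$ peeling steps.
\end{prp}
\begin{proof}
Let $R=4K$, and use the absolute value from the proof of Theorem~\ref{thm:uniform}. By Lemma~\ref{lem:edge}, two distinct signals that agree at $z_n$ are tied at $n$ for the ultrametrics $d_\ell(X,X')=|X_\ell-X'_\ell|_*$. The logarithm of \eqref{eq:tie} is a maximum of at most $R$ affine functions of $n$ with distinct slopes, so it has fewer than $R$ breakpoints. Hence $R$ samples determine a signal, and $\mathcal L$ contains all the true channels.

Since $r'\le R^{r'/2}$ and $r\ge1$, we have
\[
MN+1\le2MN\le R^{r^2/4+3r'/2+2}\le R^{r'(r'+1)/4}.
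\]
By Lemma~\ref{lem:ties}, every nonempty set of at most $MN+1$ signals has a member that is alone in taking some value at some time.

If $\mathcal L$ had a subset of size $MN+1$, removing such members from it one by one would give $MN+1$ different pairs $(n,y)$ with $y\in\Yc_n$. That is impossible, so $|\mathcal L|\le MN$, and peeling never stalls. At each step the remaining true channels lie in $\mathcal L$. The multiplicity $m$ is therefore the number of channels equal to $X$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The number of samples needed to undo a shuffling of $M$ sparse channels depends on the clock. A synchronous clock needs more than $M$ samples. The best uniform clock needs $\exp\Theta(\sqrt{\log K\log M})$, and all but finitely many periods attain this rate. Jitter brings the number down to the optimal order $K\log M$.

These results concern orders of growth. The bound of Corollary~\ref{cor:jitter} falls below $2MK$ at about $1300$ channels, and that of Theorem~\ref{thm:uniform} only for far larger $M$. The stability constants are finite but not explicit, and they depend on the kernel, the sampling times, $K$ and $M$. It remains open to bound them, to find the exact constant in the exponent of Corollary~\ref{cor:rate}, and to decode in time polynomial in both $K$ and $M$.

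\end{document}
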